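# Result Diversification by Multi-objective Evolutionary Algorithms with a Linear Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Result diversification asks for a feasible subset of $n$ items that maximizes a monotone submodular quality plus a sum of pairwise metric distances. Qian, Liu and Zhou proved that, under a cardinality constraint $k$, the evolutionary algorithm GSEMO attains the optimal ratio $1/2$ within $enk^3/2$ expected evaluations. We improve both the guarantee and the running time. With a new bi-objective reformulation, the GSEMO simultaneously attains the optimal factors $1-1/e$ on quality and $1/2$ on diversity in $O(nk)$ expected evaluations, and this bound is tight. A variant that sweeps through the subset sizes attains the same factors, with no $\epsilon$ loss, in $O(n)$ expected evaluations. The best earlier bounds we know, for algorithms of any kind, are $O(nk)$ for the ratio $1/2$ and $O(n\log k\log(1/\epsilon))$ for the ratio $1/2-\epsilon$. Under a matroid constraint, the GSEMO attains exactly $1/2$ in $O(n^4)$ expected iterations, and $1/2-\epsilon$ in $O(n^2\log(1/\epsilon))$ expected iterations if the rank is at least three. The bounds for the GSEMO also hold after an arbitrary change of the objective.

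## 1 Introduction

Search engines, summarizers and feature selectors return a few items that should be useful and also unlike each other. The standard model of this task is result diversification:

$$\max_{X\in\mathcal F}\ g(X),\qquad g(X)=f(X)+\lambda\cdot div(X),\qquad div(X)=\sum_{\{u,v\}\subseteq X}d(u,v).$$

Here $\mathcal F$ is a family of subsets of an $n$-item ground set $V$, $f$ is monotone submodular, $d$ is a metric, and $\lambda\ge0$. We denote the optimal value by $\mathrm{OPT}$.

The first results concern $f=0$ and the constraint $|X|\le k$, where greedy algorithms achieve the ratio $1/2$ [19, 11, 2]. Borodin et al. [3] extended this ratio to submodular $f$ using $O(nk)$ evaluations, and showed that it is optimal under the planted clique assumption. For matroid constraints, local search achieves $1/2$ [1, 3], and its polynomial-time version achieves $1/2-\epsilon$. Cevallos et al. [6] obtained separate factors for quality and diversity, including $1-1/e$ for quality. They focus on distances of negative type, and their non-oblivious local search loses an additive $\epsilon$.

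Qian, Liu and Zhou [18] applied multi-objective evolutionary algorithms (MOEAs) to the problem. Their main theorem states that the GSEMO achieves $1/2$ under a cardinality constraint in at most $enk^3/2$ expected iterations. For a matroid of rank $r$, they proved the ratio $1/2-\epsilon/(4n)$ in $O(rn^3(n+(r\log r)/\epsilon))$ expected iterations, in static and dynamic environments.

The known faster methods give up the exact ratio. For submodular objectives without diversity, sampling accelerates greedy algorithms [14] and MOEAs [7] at the cost of an $\epsilon$ in a guarantee that holds in expectation. For result diversification, Zadicario and Milo [20] recently obtained the following expected ratios:

- $1/2-\epsilon$ with $O(n\log k\log(1/\epsilon))$ evaluations;
- $1-2/e-\epsilon-1/k$ with $O(n\log(1/\epsilon))$ evaluations;
- $1/2-\epsilon$ for matroids with $O(\epsilon^{-1}rn\log r)$ evaluations.

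We show that under a cardinality constraint no such loss is needed. Let

$$\Gamma=\max_{|Y|\le k}\Big\{\Big(1-\frac1e\Big)f(Y)+\frac\lambda2\,div(Y)\Big\}\ \ge\ \frac{\mathrm{OPT}}2. \tag{1}$$

Neither constant in (1) can be raised in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$ for the first [9] and the planted clique assumption for the second [3]. Our results are the following.

- Under a cardinality constraint, the GSEMO finds a solution of value at least $\Gamma$ in $O(nk)$ expected iterations (**Theorem 1**). A variant with scheduled parent selection and one-item mutation needs only $O(n)$ (**Theorem 2**). This is optimal up to polylogarithmic factors among all algorithms, by the $\tilde\Omega(n)$ query lower bound for constant-factor submodular maximization [16]. The GSEMO itself can need $\Omega(nk)$ iterations on our reformulation (**Theorem 3**).
- Under a matroid constraint, the GSEMO achieves exactly $1/2$ in $O(n^4)$ expected iterations. For $r\ge3$, it achieves $1/2-\epsilon$ in $O(n^2\log(1/\epsilon))$ expected iterations, of which $O(rn\log(1/\epsilon))$ require an evaluation (**Theorem 4**).
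- After a change of $f$ or $d$, the GSEMO regains these guarantees within the same bounds. In this setting the bound $O(n^4)$ is tight (**Theorem 5**).

Several design ingredients come from earlier work. The weights in our first objective are those of the distorted greedy algorithm [10], which Qian [17] brought to MOEAs. Keeping one solution per size is standard in quality diversity algorithms [4]. Our scheduled selection follows Neumann and Witt [15], and one sweep of our variant amounts to a stochastic greedy algorithm [14, 10, 20].

The main contribution is the analysis, which shows that sampling errors are repaid in full. Instances on which the greedy steps can fluctuate also provide a surplus of the same order. Moreover, a very bad step is much less likely than the selection of an optimal item, and such a selection improves later steps.

Sections 2 and 3 define the problem and the algorithms. Sections 4, 5 and 6 treat cardinality constraints, matroid constraints and dynamic environments. Section 7 concludes.

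## 2 Result Diversification

We write $X+v$ for $X\cup\{v\}$, $X-v$ for $X\setminus\{v\}$, $f(v\mid X)$ for $f(X+v)-f(X)$, and $t^+$ for $\max\{t,0\}$. The function $f$ is monotone and has $f(\emptyset)=0$. It is submodular, meaning that $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. These properties give
$$\sum_{v\in Y\setminus X}f(v\mid X)\ge (f(Y)-f(X))^+\qquad\text{for all }X,Y.$$

**Definition 1 (Cardinality Constraint).** Given $k\le n$, maximize $g(X)$ subject to $|X|\le k$.

**Definition 2 (Matroid Constraint).** Given a matroid $(V,\mathcal F)$ of rank $r$, maximize $g(X)$ subject to $X\in\mathcal F$.

Our proofs allow zero distances between distinct items. We therefore absorb $\lambda$ into $d$ and take $\lambda=1$ from now on. Put $d(u,Y)=\sum_{v\in Y}d(u,v)$ and $d(X,Y)=\sum_{u\in X}d(u,Y)$. For $|Y|\ge2$, put
$$\mu(Y)=\frac{div(Y)}{|Y|(|Y|-1)}.$$
Summing $d(v,v')\le d(u,v)+d(u,v')$ over the pairs of $Y$ gives a familiar inequality.

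**Lemma 1 ([19]).** For every item $u$ and every nonempty set $Y$, we have $(|Y|-1)\,d(u,Y)\ge div(Y)$.

As in [18, 20], cost is measured in evaluations. One evaluation returns $f(X)$ and $div(X)$ for one set $X$.

## 3 Multi-objective Evolutionary Algorithms

We identify subsets with vectors in $\{0,1\}^n$. For objectives $(f_1,f_2)$, a solution *weakly dominates* another if it is at least as good in both. It *dominates* the other if it is also strictly better in one. The GSEMO [13] is used exactly as in [18].

**Algorithm 1 (GSEMO).** Start with the population $P=\{\emptyset\}$ and repeat:

1. Choose $X\in P$ uniformly at random.
2. Obtain $X'$ by flipping each bit of $X$ independently with probability $1/n$.
3. If $X'$ is feasible and no member of $P$ dominates it, remove the members that it weakly dominates and add it to $P$.

The output is the member of $P$ with the largest value of $g$. A mutation flips exactly a prescribed set of $t\ge1$ bits with probability at least $1/(en^t)$.

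Our second algorithm is for cardinality constraints and uses the reformulation (2) below. For an integer $c\ge1$, set
$$T_0=cn,\qquad T_j=\Big\lceil \frac{cn}{k}\ln\frac{ek}{k-j}\Big\rceil\quad(1\le j<k).$$

**Algorithm 2 (Sweeping SEMO).** For $c=1,2,4,\dots$, perform the following *sweep*, and retain the best result seen.

1. Set $P=\{\emptyset\}$.
2. For $j=0,\dots,k-1$, run *window* $j$, which has $T_j$ iterations. In each iteration, take the member of size $j$, flip one of its 0-bits chosen uniformly at random, and update $P$ as in Algorithm 1.
3. The result of the sweep is the member of size $k$.

Since $\sum_{j=0}^{k-1}\ln\frac{ek}{k-j}=k+\ln\frac{k^k}{k!}\le2k$, a sweep has at most $4cn$ iterations. An iteration of either algorithm uses at most one evaluation.

## 4 MOEAs for Result Diversification with a Cardinality Constraint

For $k=1$ it suffices to find the best single item, which takes $O(n)$ expected iterations. Assume $k\ge2$, and define
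$$\alpha_j=(1-1/k)^{k-j},\qquad \Phi(X)=\alpha_{|X|}f(X)+div(X).$$
Then $j/k\le\alpha_j\le1$ and $\alpha_1\ge1/e$. In particular, $\Phi\le g$. We maximize

$$f_1(X)=\Phi(X)+K|X|,\qquad f_2(X)=-|X|, \tag{2}$$

where $K>g(V)$. The term $K|X|$ only serves to make solutions of different sizes incomparable, so $K$ need not be computed. The population has at most one member of each size. Once a size is present it remains present, and its value of $\Phi$ never decreases.

**Theorem 1.** For the problem in Definition 1, the GSEMO using (2) obtains a solution $X$ with $g(X)\ge\Phi(X)\ge\Gamma$ in $O(nk)$ expected iterations.

The proof assigns a target to each insertion and studies the excess of the actual gain over that target. We set up the argument so that it also serves for Theorem 2.

Fix a set $O$ of size $k$ attaining (1), and let $G=g(O)$. We may assume $G>0$. Note that $\Gamma\le(1-1/e)G$. Define
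$$\mu=\mu(O),\qquad \Delta=\tfrac12\max_{u,v\in O}d(u,v)-\mu,\qquad J=\max_{v\in O}f(\{v\}),\qquad S=J+k\Delta .$$
We have $\Delta\ge0$ and $J\ge f(O)/k$. The quantity $S$ will be the scale of the fluctuations.

Call $X$ *unfinished* if $|X|<k$ and $\Phi(X)<\Gamma$. When such an $X$ is under discussion, we write
$$j=|X|,\qquad A=O\cap X,\qquad R=O\setminus X,\qquad a=|A|,\qquad m=|R|\ge k-j.$$
Inserting $v\notin X$ increases $\Phi$ by
$$\mathrm{gain}(v)=\alpha_{j+1}\big(f(v\mid X)+f(X)/k\big)+d(v,X)\ \ge0 .$$
Let $\beta_j=(k-j)/(300k)$ for $j\ge3k/4$, and $\beta_j=0$ otherwise. The *target* at $X$ is

$$b(X)=\alpha_{j+1}\frac{f(O)}k+j\mu+\beta_j\frac{aG}{k^2}\ \le\ \frac{2G}k. \tag{3}$$

The *excess* of $v$ is $\xi(v)=\mathrm{gain}(v)-b(X)$, that is,

$$\xi(v)=\alpha_{j+1}\Big(f(v\mid X)-\frac{f(O)-f(X)}k\Big)+\big(d(v,X)-j\mu\big)-\beta_j\frac{aG}{k^2}. \tag{4}$$

We call the first summand the *quality term*. It is always at least $-J$. Let $\delta=(f(O)-f(X))^+$. For $H\subseteq R$, submodularity gives $\sum_{v\in R\setminus H}f(v\mid X)\ge\delta-|H|J$. Hence

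$$\text{the quality terms over }R\setminus H\text{ sum to at least }\ \alpha_{j+1}\,\delta a/k-|H|J. \tag{5}$$

Choose $v^*\in O$ with $f(\{v^*\})=J$. Its excess at $\emptyset$ is at least $(J-f(O)/k)/e$. The first two terms of (3), summed over $j=0,\dots,k-1$, equal $(1-(1-1/k)^k)f(O)+div(O)/2$. Since $(1-1/k)^k\le e^{-1-1/(2k)}\le e^{-1}(1-\frac1{3k})$, we obtain

$$\frac{J-f(O)/k}{e}+\sum_{j=0}^{k-1}\Big(\alpha_{j+1}\frac{f(O)}k+j\mu\Big)\ \ge\ \Gamma+\frac J9. \tag{6}$$

Thus, after a good first insertion, it suffices that the remaining excesses sum to at least $-J/9$.

The next lemma adds a term to the inequality behind the greedy analyses in [3, 18].

**Lemma 2.** Let $X,Y$ be any sets with $j=|X|<y=|Y|$ and $y\ge2$. Then
$$d(Y\setminus X,X)\ \ge\ j\,|Y\setminus X|\,\mu(Y)+\frac jy\Big(1-\frac jy\Big)\,d(Y\setminus X,\,Y\cap X).$$

*Proof.* In this proof, let $R=Y\setminus X$ and $A=Y\cap X$, with sizes $m$ and $a$. Put $t=d(R,A)$. Put $s=div(R)/(m-1)$ if $m\ge2$, and $s=0$ if $m=1$. Lemma 1 gives
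$$d(R,X)\ge(j-a)s+t,\qquad t\ge as,\qquad m\cdot div(A)\le(a-1)t.$$
The last inequality implies $div(Y)\le(m-1)s+(y-1)t/m$. Therefore $jm\mu(Y)\le jm^2s/y^2+jt/y$. Using $a+m=y$, we get
$$d(R,X)-jm\mu(Y)\ \ge\ \frac{jm}{y^2}\,as+\Big(1-\frac jy\Big)(t-as).$$
Because $m\ge y-j$, both coefficients are at least $\frac jy(1-\frac jy)$. ∎

Fix the constant $C=10^7$. The next two lemmas limit how much of the progress can depend on a few items.

**Lemma 3.** Let $X$ be unfinished with $m\ge k/12$, and let $H\subseteq R$ have size $h<k/C$. Then $\sum_{v\in R\setminus H}\xi(v)\ge-16hS$.

*Proof.* Put $L=R\setminus H$ and $Y=O\setminus H$, with sizes $\ell$ and $y=k-h\ge2$. Then $\ell\ge k/13$. If $h\ge1$, then $k>C$ and also $\ell-1\ge k/13$.

All distances in $O$ are at most $2(\mu+\Delta)$. Hence every $Y'\subseteq O$ of size $y'\ge2$ satisfies

$$\mu(Y')\ge\mu-\Delta\,\frac{k(k-1)-y'(y'-1)}{y'(y'-1)}. \tag{7}$$

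In particular, $\mu(Y)\ge\mu-2hk\Delta/(y(y-1))$.

Choose $X_1$ with $A\subseteq X_1\subseteq X$ and size $j_1=\max\{a,j-h\}\le y-1$. Put $\eta=\frac{j_1}y(1-\frac{j_1}y)\le\frac14$. Applying Lemma 2 to $(X_1,Y)$ and to $(A,Y)$ gives
$$d(L,X_1)\ge j_1\ell\mu-2hk\Delta+\eta\,d(L,A),\qquad d(L,A)\ge a\ell\mu-2hk\Delta .$$
There are at most $h$ items $u\in X\setminus X_1$. By Lemma 1 and (7), each has $d(u,L)\ge\ell\mu(L)\ge\ell\mu-13k\Delta$. Altogether,
$$d(L,X)\ge j\ell\mu+\eta a\ell\mu-16hk\Delta .$$
Combine this with (4) and (5), using $\mu\ge div(O)/k^2$ and $\eta\ell\le k$. We obtain
$$\sum_{v\in L}\xi(v)\ \ge\ -16hS+\frac{a\ell}{k^2}\Big(\eta\big(\alpha_j\delta+div(O)\big)-\beta_jG\Big).$$

It remains to show that the last bracket is non-negative. This is clear if $j<3k/4$. Otherwise,
$$\alpha_j\delta\ge\tfrac34f(O)-\Phi(X)\ge(1/e-1/4)f(O)-div(O)/2,$$
so $\alpha_j\delta+div(O)\ge G/10$. Also $j_1\ge k/2$ and $y-j_1=\min\{\ell,k-j\}\ge(k-j)/13$. Thus $\eta\ge(k-j)/(26k)\ge10\beta_j$. ∎

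Define the truncated positive excess by $\Psi(X)=\sum_{v\in R}\min\{\xi(v)^+,S\}$.

**Lemma 4.** If $X$ is unfinished and $m<k/12$, then $\sum_{v\in R}\mathrm{gain}(v)\ge G/4$ and $\Psi(X)\ge G/20$.

*Proof.* For $v\in R$, let $\gamma(v)=\frac akf(v\mid X)+d(v,A)$. Since $\alpha_j\ge a/k$, we have $\mathrm{gain}(v)\ge\gamma(v)$ and $\Phi(X)\ge\frac akf(X)+div(A)$.

Lemma 1 gives $a\cdot div(R)\le(m-1)d(R,A)$, so $d(R,A)\ge\frac ak(div(R)+d(R,A))$. It follows that $\Phi(X)+\sum_{v\in R}\gamma(v)\ge\frac akG$. As $\Phi(X)<(1-1/e)G$,
$$\sum_{v\in R}\gamma(v)\ge(1/e-m/k)G\ge G/4.$$

Next, $\gamma(v)\le J+2(k-1)(\mu+\Delta)\le2S+2G/k$, and $\xi(v)\ge\gamma(v)-2G/k$ by (3). Thus $\gamma(v)-2G/k\le2\min\{\xi(v)^+,S\}$. Summing over $R$ gives $2\Psi(X)\ge(1/e-3m/k)G\ge G/10$. ∎

Let $q=\lceil k/C\rceil$. Let $Q(X)$ consist of the $\min\{q,m\}$ items of $R$ with the largest excess, with ties broken in a fixed order. Put
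$$z(X)=\begin{cases}\big(-\min_{v\in Q(X)}\xi(v)\big)^+&\text{if }m\ge q,\\ b(X)&\text{if }m<q.\end{cases}$$
Every item of $Q(X)$ has excess at least $-z(X)$. If $m<q$, so does every item outside $X$.

**Lemma 5.** Let $X$ be unfinished.

(a) If $z(X)>0$, then fewer than $k/C$ items of $R$ have positive excess, all of them lie in $Q(X)$, and $k\,z(X)\le208\,\Psi(X)$.

(b) If $k/3\le j\le k/2$, then $\sum_{v\in R}\xi(v)^+\ge k\Delta/9-J$.

*Proof.* (a) Write $z=z(X)$. The set $U=\{v\in R:\xi(v)>-z\}$ lies in $Q(X)$ and has size at most $q-1<k/C$. This proves the first two assertions.

If $m<k/12$, then $kz\le k\,b(X)\le2G\le40\Psi(X)$ by Lemma 4. Otherwise, apply Lemma 3 to $H=\{v\in R:\xi(v)>S\}\subseteq U$. At least $k/13$ items of $R$ have excess at most $-z$, so
$$\frac{kz}{13}\ \le\ 16|H|S+\sum_{v\in R\setminus H}\xi(v)^+\ \le\ 16\Psi(X).$$

(b) Here $\beta_j=0$. Suppose first that some $v,v'\in R$ have $d(v,v')\ge2\mu+\Delta$. Then $d(v,X)+d(v',X)\ge j(2\mu+\Delta)$. One of the two items therefore has excess at least $j\Delta/2-J\ge k\Delta/6-J$, which suffices.

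Now suppose that all distances in $R$ are less than $2\mu+\Delta$. Choose distinct $u,u'\in O$ at distance $2\mu+2\Delta$. One of them, say $u$, lies in $A$. For each $v\in R$ there are two cases:

- If $u'\in A$, then $d(v,A)\ge d(u,u')\ge\Delta$.
- If $u'\in R$, then $d(v,A)\ge d(u,u')-d(v,u')\ge\Delta$.

Thus $d(R,A)\ge m\Delta\ge k\Delta/2$. By (5) and Lemma 2, $\sum_{v\in R}\xi(v)\ge\frac29d(R,A)\ge k\Delta/9$. ∎

Call a random variable $Z$ *admissible for $X$* if $Z\ge-z(X)$ always, and
$$\mathbb E[\phi(Z)]\ge\frac4{5q}\sum_{v\in Q(X)}\phi(\xi(v))$$
for every non-negative non-decreasing function $\phi$. For example, the excess of a uniformly random item of $Q(X)$ is admissible. In the next lemma the sets $X_j$ need not be nested.

**Lemma 6.** Consider a process that, for $j=1,\dots,k-1$, either stops or reveals an unfinished set $X_j$ of size $j$ followed by a number $Z_j$. Suppose that $Z_j$ is admissible for $X_j$, conditionally on everything revealed before it. Then
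$$\Pr\Big[\text{all }k-1\text{ steps are made and }\sum_jZ_j<-J/9\Big]\le\frac17 .$$

*Proof.* If $z(X)=0$ for all unfinished $X$, then every $Z_j$ is non-negative and the claim holds. Otherwise, Lemma 5(a) shows that $\Psi(X)>0$ for some $X$ that has fewer than $k/C$ items of positive excess in $R$. This forces $S>0$ and $k>C$, and hence $q\le2k/C$.

Put $\theta=S/1000$ and $\phi(t)=\min\{t^+/\theta,1\}$. Fix an unfinished $X$, and write $z=z(X)$ and $M=\sum_{v\in Q(X)}\phi(\xi(v))$. If $z>0$, then Lemma 5(a) gives $\Psi(X)\le kS/C$ and $\Psi(X)\le SM$. Consequently,
$$z\le\frac{208S}C\le\theta,\qquad \frac{2z}\theta\le\frac{416000\,M}k\le\frac{M}{10q}.$$
These bounds also hold when $z=0$. For $t\ge-z$, we have $e^{-t/\theta}\le1-\phi(t)/2+2z/\theta$. So every admissible $Z$ satisfies

$$\mathbb E[e^{-Z/\theta}]\le1-\frac{3M}{10q}\le1. \tag{8}$$

Let $W=\exp(-\sum_jZ_j/\theta)$ if all steps are made, and $W=0$ otherwise. By successive conditioning, $\mathbb E[W]\le1$. By Markov's inequality, the probability in the lemma is at most $e^{-J/(9\theta)}\,\mathbb E[W]$. If $J>S/20$, this is at most $e^{-1000/180}<1/7$.

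Suppose that $J\le S/20$, and consider $k/3\le j\le k/2$. Then $m\ge q$, and Lemma 5(b) gives $\sum_{v\in R}\xi(v)^+\ge S/18$. If some item of $R$ has excess at least $\theta$, then $M\ge1\ge55q/k$. Otherwise, as $Q(X)$ holds the largest excesses,
$$M\ge\frac qk\cdot\frac{S}{18\theta}\ge\frac{55q}k.$$
In both cases the expectation in (8) is at most $1-16/k$. There are at least $k/7$ such indices $j$. Hence $\mathbb E[W]\le e^{-16/7}<1/7$. ∎

**Proof of Theorem 1.** Divide the run into rounds, each with stages $0,\dots,k-1$. A *hit* in stage $j\ge1$ is an iteration that selects the current member $X$ of size $j$ and flips exactly one bit, belonging to $Q(X)$. A hit in stage $0$ selects $\emptyset$ and inserts exactly $v^*$. A stage ends at its first hit, after which size $j+1$ is present in the population. We stop as soon as some member has $\Phi\ge\Gamma$.

*Success probability of a round.* Let $X_j$ be the parent at the hit of stage $j$, and let $Z_j$ be the excess of the inserted item. For $j\ge1$, condition on the past and on the iteration being a hit. The inserted item is then uniform in $Q(X_j)$, so $Z_j$ is admissible.

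The value at each size never decreases, so $\Phi(X_{j+1})\ge\Phi(X_j)+b(X_j)+Z_j$. By (6), a completed round leaves a member with
$$\Phi\ge\Gamma+J/9+\sum_{j\ge1}Z_j.$$
By Lemma 6, each round succeeds with probability at least $6/7$, whatever happened before it.

*Length of a round.* Each particular hit has probability at least $p=1/(en(k+1))$. Stage $0$ therefore takes at most $1/p$ expected iterations. We split the other iterations according to the value of $m$ for the current member of size $j$.

An iteration with $m\ge q$ is a hit with probability at least $qp$. A round has at most $k$ hits, so it has at most $k/(qp)\le C/p$ such iterations in expectation.

If $m<q$, then $m<k/12$ and $Q(X)=R$. Give a hit inserting $v$ the score $\min\{\mathrm{gain}(v),G\}$, and give other iterations the score $0$. By Lemma 4, an iteration with $m<q$ has expected score at least $pG/4$. The gains of all but the last hit of a round sum to less than $\Gamma$, so the total score is at most $2G$. A round therefore has at most $8/p$ such iterations in expectation.

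The expected total number of iterations is at most $\frac76(C+9)/p=O(nk)$. ∎

We have not optimized $C$. For small $k$, a simpler bound is better. By (5) and Lemma 2, some item always gains at least $\alpha_{j+1}f(O)/k+j\mu$. Waiting for that item at each size reaches $\Gamma$ in at most $enk(k+1)$ expected iterations. This is below $enk^3/2$ for every $k\ge3$.

### 4.1 A Linear Number of Evaluations

**Theorem 2.** For the problem in Definition 1, the sweeping SEMO using (2) finds a solution $X$ with $g(X)\ge\Gamma$ in $O(n)$ expected evaluations. More precisely, each sweep with $c\ge20C$ uses at most $4cn$ evaluations and succeeds with probability at least $2/3$.

The windows are so short that a constant fraction of them may sample no item of $Q(X)$. The resulting losses can be far larger than $S$. We pay for them with the last term of the target (3), which grows whenever an item of $O$ is selected.

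**Proof of Theorem 2.** Consider a sweep with $c\ge20C$. Its parents form a chain $\emptyset=X_0\subset X_1\subset\cdots$, ending in the result $X_k$. Here $X_{j+1}=X_j+v_j$, and $v_j$ has the largest excess among the items sampled in window $j$.

Gains are non-negative, so the sweep succeeds once some $X_j$ has $\Phi(X_j)\ge\Gamma$. We stop the analysis if that happens. Window $0$ samples $v^*$ except with probability at most $e^{-c}$.

For $j\ge1$, condition on the earlier windows, and write $Q=Q(X_j)$ and $z=z(X_j)$. Define
$$Z_j=\max\{\xi(v_j),-z\},\qquad D_j=\mathbf 1[\xi(v_j)<-z],\qquad I_j=\mathbf 1[v_j\in O],\qquad w_j=\frac1k\sum_{i=j+1}^{k-1}\beta_i .$$
By (3), $\xi(v_j)\ge Z_j-2D_jG/k$. Also $|X_i\cap O|\ge\sum_{1\le j<i}I_j$. Suppose that $v^*$ is sampled in window $0$ and that the analysis does not stop early. Then (3) and (6) give

$$g(X_k)=\Phi(X_k)\ \ge\ \Gamma+\Big(\frac J9+\sum_{j\ge1}Z_j\Big)+\frac Gk\sum_{j\ge1}\big(w_jI_j-2D_j\big). \tag{9}$$

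We show that each of the two terms after $\Gamma$ is negative with probability at most $1/7$. Both arguments use

$$\epsilon_j:=(1-q/n)^{T_j}\le\Big(\frac{k-j}{ek}\Big)^{20}\le e^{-20}\Big(\frac{k-j}k\Big)^2. \tag{10}$$

*The first term.* By concavity of $x\mapsto1-(1-x)^{T_j}$, window $j$ samples an item of $Q$ with probability at least
$$1-(1-|Q|/n)^{T_j}\ge\frac{|Q|}q(1-\epsilon_j)\ge\frac{4|Q|}{5q}.$$
Given this event, the first such item is uniform in $Q$, and $Z_j$ is at least its excess. Hence $Z_j$ is admissible, and Lemma 6 applies.

*The second term.* We first claim that

$$\Pr[D_j=1]\le\min\{\epsilon_j,\ 2\epsilon_j\Pr[I_j=1]\}. \tag{11}$$

If $|Q|<q$, then $D_j=0$ always. Suppose that $|Q|=q$. Let $E$ be the event that the window samples no item outside $O$ whose excess is at least $\min_{v\in Q}\xi(v)$.

Given $E$, the samples are independent and uniform on a set of at most $n$ items that contains $Q$. They therefore avoid $Q$ with probability at most $\epsilon_j$. If $D_j=1$, then $E$ occurs and the samples avoid $Q$. If $E$ occurs and the samples meet $Q$, then $I_j=1$. Thus
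$$\Pr[D_j=1]\le\epsilon_j\Pr[E],\qquad \Pr[I_j=1]\ge(1-\epsilon_j)\Pr[E],$$
which proves (11).

Let $Y_j=4D_j-w_jI_j$, with $Y_j=0$ after an early stop. Since $0\le w_j\le1$,
$$e^{Y_j}\le1+e^4D_j-w_jI_j/2.$$
If $k\ge4$ and $j\le k-2$, then $t=\min\{k-1-j,\lfloor k/4\rfloor\}$ is at least $(k-j)/8$. Therefore
$$w_j=\frac{t(t+1)}{600k^2}\ge10^{-5}\Big(\frac{k-j}k\Big)^2\ge4e^4\epsilon_j,$$
where the last step uses (10). For these indices, (11) gives $\mathbb E[e^{Y_j}]\le1$.

At most two indices $j\ge1$ remain, and each has $\mathbb E[e^{Y_j}]\le1+e^{-16}$. By successive conditioning, $\mathbb E[\exp\sum_jY_j]\le1.01$.

If $\sum_jw_jI_j<2\sum_jD_j$, then $\sum_jD_j\ge1$ and hence $\sum_jY_j>2$. By Markov's inequality, this has probability at most $1.01e^{-2}<1/7$.

By (9), the sweep fails with probability at most $2/7+e^{-c}<1/3$. The sweeps with $c<20C$ cost $O(n)$ in total. After them, the cost bound doubles with each sweep, while the probability that the sweep is needed falls by a factor of at least three. The expected total is $O(n)$. ∎

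No rule for choosing parents can improve the order $n$ with these mutation operators. Indeed, let $k\le n/2$ and let only one item have positive value. An iteration inserts that item with probability at most $2/n$.

### 4.2 A Lower Bound for Uniform Selection

The next theorem shows that the factor $k$ between Theorems 1 and 2 is real.

**Theorem 3.** For $n\ge700k^3$, there is an instance on which the GSEMO using (2) needs $\Omega(nk)$ expected iterations to reach $\mathrm{OPT}/2$.

*Proof.* Take no diversity term, and let $f(X)=|X\cap O|$ with $|O|=k$. A successful solution contains at least $w=\lceil k/2\rceil$ items of $O$.

Each iteration creates the smallest missing size with probability at least $1/(2e(k+1))$. All sizes are therefore present after at most $11k^2$ expected iterations, and by time $t_0=44k^2$ with probability at least $3/4$. With probability at least $1-44k^3/n\ge3/4$, no bit of $O$ is flipped by time $t_0$. Condition on a history in which both events hold.

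Define the *weight* of a later iteration as the number of flipped bits that lie in $O$ or in the parent. Given the past, an iteration has a prescribed parent size and weight at least $w'$ with probability at most $k^{-1}(2k/n)^{w'}$.

Suppose that a successful solution appears in the next $T=nk/700$ iterations. The weights along its ancestry after $t_0$ sum to at least $w$. List the ancestral iterations of positive weight in order until their weights reach $w$, and truncate the last weight so that the sum is exactly $w$. This gives $s\le w$ times, positive weights $w_1,\dots,w_s$, and parent sizes $j_1,\dots,j_s$.

Iterations of weight zero remove no item, so $j_{i+1}\ge j_i-w_i$. Hence $j_i+w_1+\dots+w_{i-1}$ is a non-decreasing sequence in $\{0,\dots,k+w\}$. There are at most $2^w$ weight sequences. Each admits at most $2^{k+w+s}\le2^{4w}$ size sequences and at most $T^s/s!$ time sequences. Since $T/k\ge w$, the union bound gives success probability at most
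$$2^{5w}\Big(\frac{2k}n\Big)^w\max_{s\le w}\frac{(T/k)^s}{s!}\le\Big(\frac{64ek}{700w}\Big)^w\le\frac12 .$$
The run thus takes more than $T$ iterations with probability at least $1/4$. ∎

## 5 MOEAs for Result Diversification with a Matroid Constraint

For the problem in Definition 2, we maximize

$$f_1(X)=g(X)+K|X|,\qquad f_2(X)=|X|, \tag{12}$$

with $K>g(V)$. A larger feasible set now dominates a smaller one, so the population has a single member.

Taking $K=0$ gives the reformulation of [18]. In that case a basis, once found, is replaced only by a basis that is no worse. It is selected with probability at least $1/(r+1)$, so the iteration bounds below hold with an extra factor $r+1$.

**Theorem 4.** For the problem in Definition 2, the GSEMO using (12) has the following guarantees.

(a) It finds a basis of value at least $\mathrm{OPT}/2$ in $O(n^4)$ expected iterations.

(b) If $r\ge3$ and $0<\epsilon<1/2$, it finds a basis of value at least $(1/2-\epsilon)\mathrm{OPT}$ in $O(n^2\log(1/\epsilon))$ expected iterations. In expectation, only $O(rn\log(1/\epsilon))$ of them require an evaluation.

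For the ratio $1/2-\epsilon/(4n)$ of [18], part (b) gives $O(n^2\log(n/\epsilon))$ iterations. The proof starts from the standard exchange property.

**Lemma 7 ([5]).** For bases $X$ and $O$, there are orderings $X\setminus O=\{u_1,\dots,u_m\}$ and $O\setminus X=\{v_1,\dots,v_m\}$ such that each $X_i=X-u_i+v_i$ is a basis.

In this section $O$ is an optimal basis. For a basis $X$, use the notation of Lemma 7, and let $A=X\cap O$, $B=X\setminus O$ and $R=O\setminus X$. Define
$$\sigma(X)=g(A)+d(A,B),\qquad D=\sum_{i\ne l}d(v_i,u_l).$$
The next lemma is the swap inequality of [3], with a term retained that measures the overlap with $O$.

**Lemma 8.** If $m\ge3$, then $D\ge div(R)$ and
$$\sum_{i=1}^m\big(g(X_i)-g(X)\big)\ge\mathrm{OPT}-2g(X)+\sigma(X).$$
If $r\ge3$, the displayed inequality holds for every $m$ after deleting $\sigma(X)$.

*Proof.* Submodularity gives $f(X_i)-f(X)\ge f(v_i\mid X)-f(u_i\mid X-u_i)$. Summing over $i$,
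$$\sum_i(f(X_i)-f(X))\ge f(O)-2f(X)+f(A).$$
Counting pairs gives
$$\sum_i(div(X_i)-div(X))=d(R,A)+D-d(A,B)-2\,div(B).$$
Together these yield
$$\sum_i(g(X_i)-g(X))\ge\mathrm{OPT}-2g(X)+\sigma(X)+D-div(R).$$

If $m\ge3$, Lemma 1 gives $(m-2)d(u_l,R-v_l)\ge div(R-v_l)$ for each $l$. Summing over $l$ and dividing by $m-2$ gives $D\ge div(R)$.

If $m\le1$, then $div(R)=0$. If $m=2$ and $r\ge3$, choose $u\in A$. The path $v_1,u_2,u,u_1,v_2$ shows that $div(R)\le D+d(A,B)\le D+\sigma(X)$. ∎

A swap towards $O$ creates overlap, which a second swap can exploit. As a result, the total improvement available from two swaps does not vanish as $g(X)$ approaches $\mathrm{OPT}/2$.

**Lemma 9.** If $X$ is a basis with $g(X)<\mathrm{OPT}/2$, then
$$\sum_{X'}(g(X')-g(X))^+\ge\mathrm{OPT}/6,$$
where the sum is over the bases $X'$ with $|X'\setminus X|\le2$.

*Proof.* If $m\le2$, the term $X'=O$ suffices.

If $m=3$, apply Lemma 7 with the roles of $X$ and $O$ exchanged. This gives three bases $O_i=O-v_i+u_i'$ with $u_i'\in B$, each satisfying $|O_i\setminus X|=2$. Submodularity gives $\sum_if(O-v_i)\ge2f(O)$. By the triangle inequality,
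$$div(O_i)\ge div(O-v_i)+div(R-v_i).$$
In the sum of the right-hand sides, every pair of $O$ is counted at least twice. Hence some $O_i$ has value at least $\frac23\mathrm{OPT}$, which suffices.

If $m\ge4$, apply Lemma 8 to each $X_i$, and call its $m-1$ swapped bases $X_{il}$. Rearranging gives
$$\sum_l\big(g(X_{il})-g(X)\big)\ge\mathrm{OPT}-2g(X)+(m-3)\big(g(X_i)-g(X)\big)+\sigma(X_i).$$
Sum this over $i$. We have $\mathrm{OPT}-2g(X)>0$, and $\sum_i(g(X_i)-g(X))\ge0$ by Lemma 8. Therefore
$$\sum_{i,l}\big(g(X_{il})-g(X)\big)\ge\sum_i\sigma(X_i)\ge\sum_i\big(f(\{v_i\})+d(v_i,A)+d(v_i,B-u_i)\big).$$
Since $D\ge div(R)$, the last sum is at least
$$f(R)+d(R,A)+div(R)\ge\mathrm{OPT}-g(A)>\mathrm{OPT}/2.$$
Each $X_{il}$ contains exactly two items of $R$, one of which is $v_i$. A basis thus occurs at most twice in the double sum, and the sum in the lemma is at least $\mathrm{OPT}/4$. ∎

**Proof of Theorem 4.** An independent set of size $i$ has at least $r-i$ feasible insertions. A basis is therefore found in at most $en(1+\ln r)$ expected iterations. Afterwards, the population holds a basis $X$ whose value never decreases.

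(a) While $g(X)<\mathrm{OPT}/2$, Lemma 9 shows that $g(X)$ increases by at least $\mathrm{OPT}/(6en^4)$ per iteration in expectation. The total increase is at most $\mathrm{OPT}$. By additive drift [12], this phase takes at most $6en^4$ expected iterations.

(b) We use a multiplicative drift argument [8]. Let $\delta_t=(\mathrm{OPT}/2-g(X))^+$, where $t$ counts iterations after the first basis. Lemma 8 gives
$$\sum_i\min\{(g(X_i)-g(X))^+,\delta_t\}\ge\delta_t.$$
Each $X_i$ is generated with probability at least $1/(en^2)$. Hence $\mathbb E[\delta_{t+1}]\le(1-\frac1{en^2})\mathbb E[\delta_t]$, and
$$\Pr[\delta_t>\epsilon\,\mathrm{OPT}]\le\min\Big\{1,\frac1{2\epsilon}e^{-t/(en^2)}\Big\}.$$
Summing over $t$ proves the iteration bound.

Once the parent is a basis, an offspring needs an evaluation only if it is a different basis. This requires flipping a 1-bit, which has probability at most $r/n$ in each iteration. The evaluation bound follows. ∎

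## 6 Analysis under Dynamic Environments

We use the dynamic model of [18]. The constraint stays fixed, while $f$ and $d$ are replaced by another monotone submodular function and another metric. The population is re-evaluated, and we count the iterations until the guarantee holds again. The term $K|X|$ is treated symbolically, so it is unaffected by the change.

Qian et al. [18] addressed a question of Borodin et al. [3] by regaining the ratio $1/2-\epsilon/(4n)$ in polynomial time. Part (b) below regains exactly $1/2$.

**Theorem 5.** After an arbitrary change of $f$ and $d$, the following hold.

(a) Under a cardinality constraint, the GSEMO using (2) reaches the new value of $\Gamma$ in $O(nk)$ expected iterations.

(b) Under a matroid constraint, the GSEMO using (12) and starting from any basis regains the ratio $1/2$ in at most $6en^4$ expected iterations. For $r\ge3$, it regains $1/2-\epsilon$ in $O(n^2\log(1/\epsilon))$ expected iterations.

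(c) There is a rank-two instance on which the GSEMO using (12) needs at least $n^4$ expected iterations to regain any ratio above $2/5$.

*Proof.* The proof of Theorem 1 allows any initial population that contains $\emptyset$. The drift arguments for Theorem 4 allow any initial basis. This proves (a) and (b).

For (c), let $f=0$. Split $V$ into two parts of size at least two, and allow one item from each part. Initially all distances are equal, so the current basis is optimal. Choose $p$ and $p'$ outside this basis, one in each part. Define the new distances as follows:

- $d(p,p')=25$;
- distinct items in the same part are at distance $17$;
- the remaining pairs are at distance $9$ if they contain $p$ or $p'$, and $10$ otherwise.

Every triangle containing $p$ and $p'$ has sides $25,17,9$. All other triangles have sides in $[9,17]$. Hence this is a metric.

The current basis has value $10$, and the optimum is $25$. Until $\{p,p'\}$ is generated, every accepted basis avoids both $p$ and $p'$. Generating $\{p,p'\}$ thus requires four prescribed flips, which has probability at most $n^{-4}$ per iteration. ∎

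## 7 Conclusion

Under a cardinality constraint, the optimal factors for quality and diversity can be attained together, and exactly, with $O(n)$ expected evaluations. The unmodified GSEMO attains them in $\Theta(nk)$ expected iterations in the worst case on our reformulation. The earlier bound was $O(nk^3)$ for the ratio $1/2$ alone. Under a matroid constraint, the GSEMO attains and maintains the exact ratio $1/2$, within a smaller bound than was previously known for a weaker ratio.

The constants in Theorems 1 and 2 are large, and we make no experimental claims. Reducing those constants is a natural next step. It also remains open whether Theorem 2 holds with bit-wise mutation, and whether the GSEMO reaches the exact ratio $1/2$ in nearly quadratic time on matroids of rank at least three.
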